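# The coupled Chebyshev sweep method and the number of matrix–vector products needed to apply a matrix function to several vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

By coupling the Chebyshev recurrences of $s$ unrelated vectors in one triangular sweep, we obtain the coupled Chebyshev sweep (CCS) method for computing $f(S)b_1,\dots,f(S)b_s$. Here $f$ is real and $S$ is real symmetric with spectrum in $[-1,1]$. Cost means the worst-case number of products with $S$, in unrestricted dimension.

For every polynomial $f$ of degree at most $d$ we define an explicit number $\Phi$. The CCS method needs at most $(s+1)\Phi+2$ products, and every adaptive randomized algorithm needs at least $s(\Phi-1)$, at tolerances that differ by a factor polynomial in $s$ and $d$. Up to such a change of tolerance and two products per vector, treating vectors together therefore saves at most a factor two.

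This factor is attained for the exponential and, on a fixed positive spectral interval, for the logarithm and the powers with exponent $0<|\alpha|<1$. As the tolerance tends to zero, $s$ vectors cost between $s/2$ and $(s+1)/2$ times the optimal cost of one. For the inverse square root and odd $s$, the limiting ratio is exactly $(s+1)/2$. For the rational function underlying scale splitting of complex symmetric systems there is no asymptotic saving. An inexact version of the method is also analyzed.

*Keywords:* Matrix functions, Multiple right-hand sides, Complex symmetric linear systems, Matrix–vector complexity, Inexact implementation

*MSC:* 65F60, 65F10, 41A10, 68Q17

## 1. Introduction

Our starting point is the linear system

$$(W+iT)x=b, \tag{1}$$

where $W\in\mathbb R^{n\times n}$ is symmetric positive definite and $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite. Damped vibrations and implicit time stepping lead to such systems. The MHSS [3], PMHSS [4], SCSP [12] and DSS [19] methods reduce (1) to solves with real positive definite matrices. Huang, Wang, Xu and Cui [14] combined two scaled copies of (1) into one block system and applied SOR to it.

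**The GDSSOR iteration method:** For $\alpha,\beta,\omega>0$,

$$\begin{cases}(\alpha W+T)x^{(k+1)}=(1-\omega)(\alpha W+T)x^{(k)}+\omega[i(W-\alpha T)y^{(k)}+(\alpha-i)b],\\(\beta T+W)y^{(k+1)}=(1-\omega)(\beta T+W)y^{(k)}+\omega[i(\beta W-T)x^{(k+1)}+(1-\beta i)b].\end{cases}$$

Each copy is advanced with the newest value of the other. This suggests a basic question. If several copies of a problem have unrelated data, can coupling them make each copy cheaper than the best possible method for a single copy?

Put $S=(W+T)^{-1}(T-W)$. This matrix is symmetric in the inner product defined by $W+T$, its spectrum lies in $[-1,1]$, and a product with it costs one real solve. Scaling (1) by $1-i$ gives $(I+iS)x=u$ with $u=(1-i)(W+T)^{-1}b$, that is,

$$\operatorname{Re}x=(I+S^2)^{-1}(\operatorname{Re}u+S\operatorname{Im}u),\qquad \operatorname{Im}x=\operatorname{Im}u-S\operatorname{Re}x. \tag{2}$$

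So $s$ copies of (1) form one instance of the problem

$$X=f(S)B,\qquad B\in\mathbb R^{n\times s}, \tag{3}$$

with $f$ real and continuous on $[-1,1]$. Other instances are square roots in Gaussian sampling, fractional powers in diffusion, and exponentials in time integration; see [13] for background. We study (3) for general $f$, in coordinates in which $S$ is symmetric.

Let $N_s(f,\varepsilon)$ be the least $N$ for which some algorithm has the following property. For every $n$, every symmetric $S$ with $\|S\|\le1$ and every $B$, it accesses $S$ only through at most $N$ products with real vectors, and with probability at least $2/3$ it returns $\tilde X$ with

$$\|\tilde X-f(S)B\|_F\le\varepsilon\|B\|_F .$$

The algorithm may be adaptive, nonlinear and randomized.

For one vector, the Chebyshev and Lanczos methods [9] are governed by the degree of polynomial approximation. Block methods [10] spend $s$ products on each degree. Dereziński, Epperly and Meyer [8], building on Chewi et al. [7], proved lower bounds for randomized algorithms with one right-hand side, and asked for matching bounds for wider classes of functions; see also [6].

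The closest precedent known to us for sharing products is due to Osborn [16], who credits the two-vector case to Clark. He reduced systems with *distinct shifts* and different right-hand sides to one Krylov sequence, with coefficients that blow up as the shifts coalesce. Block methods for that problem are studied in [18]. In (3), however, the same function acts on every column, and one might expect $N_s\approx sN_1$.

We show that this expectation is false. For polynomials of degree at most $d$, we determine the cost per vector for large $s$, up to an additive constant and a change of tolerance polynomial in $d$. In the same sense we prove $N_s\ge\frac s2N_1$. For the exponential and for a class of Markov functions that includes square roots and the logarithm, we prove

$$(1-o(1))\frac s2\le\frac{N_s(f,\varepsilon)}{N_1(f,\varepsilon)}\le(1+o(1))\frac{s+1}2\qquad(f\text{ fixed},\ \varepsilon\to0).$$

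For example, the inverse square root can be applied to three unrelated vectors at asymptotically twice the optimal cost of one. A factor two is familiar for the *scalar* $b^Tf(S)b$, through Gauss quadrature [11]. Here it is obtained for the full vectors. Our main tools are Hankel operators, whose role in rational approximation goes back to [1], and Skoda's division theorem [17].

Section 2 introduces the CCS method, and Section 3 bounds its cost. Section 4 proves the lower bounds. Section 5 treats inexact products. Section 6 evaluates the cost for particular functions, and Section 7 concludes.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|f\|_\infty$ is the maximum norm on $[-1,1]$, and $\mathcal T_k$ is the Chebyshev polynomial. The dot $u\cdot v$ denotes the bilinear product. Until Section 6, $C$ denotes absolute constants.

Let $\mathcal H^s$ be the space of power series in $\zeta$ with square summable coefficients in $\mathbb R^s$, and let $\mathcal H=\mathcal H^1$. We identify a series with its coefficient sequence and complexify when needed. Multiplication by $\zeta$ is denoted by $Z$, so $Z^*$ is the backward shift. On the unit circle we write

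$$\tilde f(\zeta)=f\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\sum_{k\in\mathbb Z}c_{|k|}\zeta^k,\qquad c=(c_1,c_2,\dots)\in\mathcal H,\qquad \Gamma=(c_{j+k+1})_{j,k\ge0}.$$

Then $\Gamma Z=Z^*\Gamma$. For a polynomial $\theta$ we have $\langle c,\theta u\rangle=\langle\Gamma\theta,u\rangle$, and $\Gamma\theta$ lists the coefficients of $\zeta^{-1},\zeta^{-2},\dots$ in $\tilde f\theta$. Finally, $[\,\cdot\,]_+$ and $[\,\cdot\,]_-$ are the parts of a Laurent series with nonnegative and negative powers.

## 2. The coupled Chebyshev sweep (CCS) method

Call $\mathcal K\subset\mathcal H^s$ *admissible* if it is a finite-dimensional space of polynomials and $Z^*\mathcal K\subset\mathcal K$. Let $N=\dim\mathcal K$. The restriction of $Z^*$ to $\mathcal K$ is nilpotent, so all members of $\mathcal K$ have degree less than $N$.

Choose an orthonormal basis of $\mathcal K$ in which this restriction has a strictly upper triangular matrix $L$. Let $E\in\mathbb R^{s\times N}$ represent evaluation at $\zeta=0$. Let $G\in\mathbb R^{N\times s}$ send $x\in\mathbb R^s$ to the orthogonal projection of $cx$ onto $\mathcal K$. Then

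$$\|L\|\le1,\qquad\|E\|\le1,\qquad\|G\|\le\|f\|_\infty .$$

**The CCS method:** For $k=1,\dots,N$, compute

$$y_k=(BE)_k+\sum_{j<k}\big[2L_{jk}\,Sy_j-(L^2)_{jk}\,y_j\big] \tag{4}$$

and the product $Sy_k$, where $(BE)_k$ is the $k$th column of $BE$. With $Y=(y_1,\dots,y_N)$, return

$$\tilde X=c_0B+2(SY-YL)G. \tag{5}$$

Thus (4) is one Gauss–Seidel sweep for the triangular system $Y(I+L^2)-2SYL=BE$, and the method uses $N$ products. It uses no inner products, so it applies directly to $S=(W+T)^{-1}(T-W)$. If $\mathcal K$ consists of all polynomials of degree less than $d$, it reduces to $s$ separate Chebyshev recurrences, with $N=sd$.

**Theorem 2.1.** *Let $f$ be a polynomial of degree at most $d$. If $\operatorname{dist}(cx,\mathcal K)\le\eta\|x\|$ for all $x\in\mathbb R^s$, then*

$$\|\tilde X-f(S)B\|_F\le2\sqrt{\max\{N,d\}}\;\eta\,\|B\|_F .$$

**Proof.** The generating function of the Chebyshev polynomials gives

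$$(I-2zL+L^2)^{-1}(zI-L)=\sum_{k\ge1}\mathcal T_k(z)L^{k-1}. \tag{6}$$

In an orthonormal eigenbasis of $S$, the method therefore multiplies a row of $B$ belonging to the eigenvalue $z$ by

$$P(z)=c_0I+2\sum_{k\ge1}\mathcal T_k(z)EL^{k-1}G .$$

The sequence $(EL^{k-1}Gx)_{k\ge1}$ is the projection of $(c_kx)_{k\ge1}$ onto $\mathcal K$. Their difference has norm at most $\eta\|x\|$ and at most $\max\{N,d\}$ nonzero terms. Since $f=c_0+2\sum c_k\mathcal T_k$ and $|\mathcal T_k(z)|\le1$, the Cauchy–Schwarz inequality gives the required bound on $\|P(z)-f(z)I\|$. ■

## 3. Convergence analysis of the CCS method

In this section $f$ is a polynomial of degree at most $d$, where $d\ge1$, and $\varepsilon>0$. For $|a|<1$ put

$$R=(I+\varepsilon^{-2}\Gamma^2)^{-1},\qquad k_a=\sqrt{1-|a|^2}\,(1,\bar a,\bar a^2,\dots)^T,\qquad\psi(a)=(k_a^*Rk_a)^{1/2}.$$

The number that governs the cost is

$$\Phi=\Phi_\varepsilon(f)=\sup_{0<|a|<1}\frac{\log\psi(a)}{\log|a|}. \tag{7}$$

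The matrix $\Gamma$ vanishes outside its leading $d\times d$ block. Hence $\psi>0$, $|a|^d\le\psi(a)\le1$ and $0\le\Phi\le d$.

We need three lemmas. The first is a displacement-rank calculation. Polynomial pairs of this kind occur in the spectral factorization method of Janashia and Lagvilava [15].

**Lemma 3.1.** *There is a pair $g=(g_1,g_2)$ of real polynomials of degree at most $d$ such that $\|g(a)\|=\psi(a)$ for $|a|<1$, $\|g(\zeta)\|=1$ for $|\zeta|=1$, and*

$$g(\zeta)\cdot g(1/\zeta)=1,\qquad\Gamma g_1=\varepsilon Z^*g_2,\qquad\Gamma g_2=-\varepsilon Z^*g_1. \tag{8}$$

*In particular $\|\Gamma g_i\|\le\varepsilon$.*

**Proof.** Let $e=(1,0,\dots)^T$, $\gamma=e^TRe$ and $v=\varepsilon^{-1}\Gamma e$. Define

$$g_1=\gamma^{-1/2}Re,\qquad g_2=\varepsilon^{-1}Z\Gamma g_1=\gamma^{-1/2}ZRv .$$

Both have degree at most $d$. From $\Gamma Z=Z^*\Gamma$ and $ZZ^*=I-ee^T$ we get $Z^*R^{-1}Z=R^{-1}-vv^T$. Also $1-v^TRv=\gamma$. The block inversion and Sherman–Morrison formulas give

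$$R-g_1g_1^T=Z(Z^*R^{-1}Z)^{-1}Z^*=ZRZ^*+g_2g_2^T .$$

Evaluating this identity on $k_a$, with $Z^*k_a=\bar ak_a$, yields $\psi(a)=\|g(a)\|$.

Letting $|a|\to1$ shows that $\|g\|=1$ on the circle. As the coefficients are real, this gives the first identity in (8). The second follows from the definition of $g_2$. Finally,

$$\Gamma g_2=\varepsilon^{-1}Z^*\Gamma^2g_1=\varepsilon Z^*(R^{-1}-I)g_1=-\varepsilon Z^*g_1. \qquad ■$$

**Lemma 3.2.** (Skoda [17, Théorème 1], in one variable) *Let $g_1,g_2,F$ be holomorphic in a disc, and let $\alpha>1$. If the area integral $\int|F|^2\|g\|^{-2\alpha-2}$ is finite, then $F=g_1h_1+g_2h_2$ with holomorphic $h_1,h_2$ satisfying*

$$\int(|h_1|^2+|h_2|^2)\|g\|^{-2\alpha}\le\frac\alpha{\alpha-1}\int|F|^2\|g\|^{-2\alpha-2}.$$

The next lemma iterates this division, as in the Briançon–Skoda theorem [5].

**Lemma 3.3.** *Let $N=\lceil(s+1+1/d)\Phi\rceil$. There is a function $h$ with values in $(\mathbb C^2)^{\otimes s}$, holomorphic near the closed unit disc and with real Taylor coefficients, such that*

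$$h(\zeta)\cdot g(\zeta)^{\otimes s}=\zeta^N,\qquad\|h(\zeta)\|^2\le C(sd)^3\quad(|\zeta|\le1).$$

**Proof.** We work in the disc of radius $\rho=1+1/((s+2)d)$. Since $N\le(s+2)d$, both $\rho^N$ and $\rho^d$ are less than $3$.

For $|a|\le1$, (7) gives $|a|^N\le\|g(a)\|^{s+1+1/d}$. For $1\le|a|\le\rho$, (8) gives $\|g(a)\|\ge1/\|g(1/a)\|\ge1$, and the degree bound gives $\|g(a)\|\le\rho^d$. Therefore

$$\int|a|^{2N}\|g(a)\|^{-2(s+1+1/d)}\le C .$$

Apply Lemma 3.2 to $\zeta^N$ with $\alpha=s+1/d$, then to both quotients with $\alpha=s-1+1/d$, and so on. After $s$ rounds we have $h\cdot g^{\otimes s}=\zeta^N$, and the constants multiply to

$$\prod_{j=1}^s\frac{j+1/d}{j-1+1/d}=sd+1 .$$

Since $\|g\|\le3$, it follows that $\int\|h\|^2\le Csd$. The mean value inequality on discs of radius $\rho-1$ gives the pointwise bound. Averaging $h(\zeta)$ with $\overline{h(\bar\zeta)}$ makes the coefficients real. ■

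**Theorem 3.1.** *Let $f$ be a real polynomial of degree at most $d$, and let $\varepsilon>0$ and $s\ge1$. There is a CCS method, depending only on $f,d,\varepsilon,s$, that uses at most*

$$(s+1)\Phi_\varepsilon(f)+2$$

*products and satisfies $\|\tilde X-f(S)B\|_F\le C(sd)^4\varepsilon\|B\|_F$ for all symmetric $S$ with $\|S\|\le1$ and all $B$.*

**Proof.** Take $N$ and $h$ from Lemma 3.3, so that $N\le(s+1)\Phi+2$. Put $\lambda=\max_{|\zeta|=1}\|h(\zeta)\|\ge1$. We construct a matrix whose entries are combinations of $g_1,g_2$ and whose determinant is a multiple of $\zeta^N$.

Let $\mathcal S_m$ be the space of symmetric tensors in $(\mathbb C^2)^{\otimes m}$, with $\mathcal S_{-1}=\{0\}$. Its dimension is $m+1$. Define

$$M(\zeta):\mathcal S_{s-1}\to\mathcal S_{s-2}\oplus\mathbb C,\qquad M(\zeta)w=\big(\iota w,\ h\cdot(w\otimes g)\big),$$

where $\iota$ contracts the first index bilinearly with $(g_2,-g_1)$. In fixed real orthonormal bases, $M$ is a holomorphic $s\times s$ matrix with real Taylor coefficients. The definition is linear in $g$, so

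$$M=g_1M_1+g_2M_2,\qquad\|M_i(\zeta)\|\le2\lambda\quad(|\zeta|=1), \tag{9}$$

with holomorphic $M_1,M_2$.

Fix $|\zeta|\le1$. The vectors $u=g/\|g\|$ and $v=(\bar g_2,-\bar g_1)/\|g\|$ are orthonormal. The normalized symmetrizations $w_j$ of $v^{\otimes j}\otimes u^{\otimes(s-1-j)}$ form an orthonormal basis of $\mathcal S_{s-1}$. Let $w_j'$ be the analogous basis of $\mathcal S_{s-2}$. Then

$$Mw_0=\big(0,\ \zeta^N\|g\|^{1-s}\big),\qquad\iota w_j=\|g\|\sqrt{\frac j{s-1}}\;w'_{j-1}\quad(1\le j\le s-1). \tag{10}$$

Hence $|\det M(\zeta)|$ is a positive constant times $|\zeta|^N$. So $\det M$ is a nonzero constant times $\zeta^N$.

Now let $|\zeta|=1$ and $\|Mw\|\le1$, and write $w=tw_0+w_\perp$ with $w_\perp\perp w_0$. By (10), $\|w_\perp\|\le\sqrt s$ and $|t|\le1+\lambda\sqrt s$. Therefore

$$\|M(\zeta)^{-1}\|\le3\lambda\sqrt s\qquad(|\zeta|=1). \tag{11}$$

Set $\mathcal K=(M\mathcal H^s)^\perp$. The subspace $M\mathcal H^s$ is closed and $Z$-invariant, and it contains $\zeta^N\mathcal H^s$ by the adjugate formula. Its codimension is the number of zeros of $\det M$ in the disc. Thus $\mathcal K$ is admissible and has dimension $N$.

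For a unit vector $x\in\mathbb R^s$ and any $y\in\mathcal H^s$, (9) and (11) give

$$|\langle cx,My\rangle|=\Big|\sum_{i=1}^2\langle\Gamma g_i,\,x^TM_iy\rangle\Big|\le4\lambda\varepsilon\|y\|\le12\lambda^2\sqrt s\,\varepsilon\,\|My\| .$$

Hence $\operatorname{dist}(cx,\mathcal K)\le C(sd)^3\sqrt s\,\varepsilon$. Since $N\le(s+2)d$, Theorem 2.1 completes the proof. ■

**Remark 3.1.** Only products with $S$ are counted. The sweep also stores $O(N+s)$ vectors and performs $O((N+s)^2)$ vector updates. The coefficients $L,E,G$ are independent of $S$, $B$ and $n$. We do not estimate the cost of computing them.

## 4. The optimality of the CCS method

We first show that every algorithm gives rise to an admissible subspace. The random rotation below is a form of the Krylov simulation argument of [6, 7, 8]. Our version keeps track of each individual product.

**Lemma 4.1.** *Let $f$ be continuous and $N=N_s(f,\eta)$. There is an admissible $\mathcal K$ with $\dim\mathcal K\le N$ and*

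$$\sum_{j=1}^s\operatorname{dist}(ce_j,\mathcal K)^2\le s\eta^2, \tag{12}$$

*where $e_1,\dots,e_s$ are the coordinate vectors of $\mathbb R^s$.*

**Proof.** Let $z_1,\dots,z_m$ be the zeros of $\mathcal T_m$. Choose $m$ so large that

$$\frac1{2\pi}\int_0^{2\pi}|F(\cos\vartheta)|^2d\vartheta\le\frac3{2m}\sum_l|F(z_l)|^2$$

on the finite-dimensional space spanned by $f$ and the polynomials of degree at most $N$.

Let $\Lambda$ be diagonal, with each $z_l$ repeated $D$ times, where $D$ is large. Let $\xi_1,\dots,\xi_{N+2s}\in\mathbb R^{mD}$ be independent standard Gaussian vectors. We run an optimal algorithm on

$$S=O^T\Lambda O,\qquad B=O^T(\xi_1,\dots,\xi_s),$$

where $O$ is Haar orthogonal and independent of $\xi_1,\dots,\xi_s$.

We generate $O$ during the run. At each stage it is known on the span $\mathcal V$ of the columns of $B$, the queries and the answers, and it is conditionally uniform among its orthogonal extensions. Suppose a query $v$ lies outside $\mathcal V$. We send its normalized component orthogonal to $\mathcal V$ to the normalized component of the next unused $\xi_i$ orthogonal to $O\mathcal V$. This has the correct conditional distribution. To answer, we extend $O^T$ to $\Lambda Ov$ in the same way, using separate randomness. The $s$ output columns are treated like queries.

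If $v_k$ is the $k$th query, then $Ov_k$ is thus a linear combination of the $\xi_i$ and of $\Lambda Ov_1,\dots,\Lambda Ov_{k-1}$. Expanding recursively gives $Ov_k=\sum_ip_{ki}(\Lambda)\xi_i$ with polynomials $p_{ki}$. Put

$$p_k=(p_{k1},\dots,p_{ks})^T,\qquad\mathcal R_k=\operatorname{span}\{e_1,\dots,e_s,zp_1,\dots,zp_k\}.$$

Then $p_k\in\mathcal R_{k-1}$. In the same way, the output defines an $s\times s$ polynomial matrix $P$ with columns in $\mathcal R_N$.

For large $D$, with probability greater than $1/2$, the Gram matrix of the projections of the $\xi_i$ onto each eigenspace of $\Lambda$ lies between $0.9DI$ and $1.1DI$. Fix an outcome for which this holds and the algorithm succeeds. Then

$$0.9D\sum_l\|P(z_l)-f(z_l)I\|_F^2\le1.1\,smD\,\eta^2 .$$

So the mean of $\|P(\cos\vartheta)-f(\cos\vartheta)I\|_F^2$ is at most $2s\eta^2$.

For a vector polynomial $p$, let $\hat p\in\mathcal H^s$ list the Fourier coefficients of $p(\cos\vartheta)$ with indices $1,2,\dots$. Let $\mathcal K=\{\hat p:p\in\mathcal R_N\}$. Constants are mapped to zero, so $\dim\mathcal K\le N$. The identity

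$$Z^*\widehat{2zp}=(I+Z^{*2})\hat p$$

shows by induction on $k$ that the image of $\mathcal R_k$ is $Z^*$-invariant. Finally, the positive indices carry at most half the squared norm of an even function, which gives (12). ■

The next lemma is the polynomial case of the Beurling–Lax–Potapov factorization.

**Lemma 4.2.** *If $\mathcal K$ is admissible, then $\mathcal K^\perp=\Theta\mathcal H^s$ for a real polynomial matrix $\Theta$ that is unitary on the unit circle and has determinant $\zeta^{\dim\mathcal K}$.*

**Proof.** If $\mathcal K\ne\{0\}$, it contains a constant unit vector $v$. Multiplication by $\Theta_1=I+(\zeta-1)vv^T$ commutes with $Z$ and maps $\mathcal H^s$ isometrically onto the orthogonal complement of $v$. Hence $\mathcal K^\perp=\Theta_1\mathcal K_1^\perp$ with $\mathcal K_1$ admissible and of dimension one less. Induction finishes the proof. ■

**Lemma 4.3.** *In the setting of Section 3, suppose that $\nu\ge0$ and $|a|^{2\nu}\le(1+\frac1{4d^2})\psi(a)^2$ for $0<|a|<1$. Then $\Phi\le\nu+1$.*

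**Proof.** Fix $|\xi|=1$. Put $w(t)=\|g(e^{-t}\xi)\|^2$, $u=-\frac12\log w$ and $t_0=1/(4d^2)$. The hypothesis gives $u(t)/t\le\nu+\frac12$ for $t\ge t_0$.

On $[0,t_0]$ we have $w\ge e^{-2dt_0}\ge\frac12$, and Bernstein's inequality gives $w''\le4d^2$. So $u''\ge-4d^2$ there. The function $u+2d^2t^2$ is therefore convex on $[0,t_0]$ and vanishes at $0$. For $0<t\le t_0$ this yields

$$u(t)/t\le u(t_0)/t_0+2d^2t_0\le\nu+1. \qquad ■$$

**Theorem 4.1.** *Let $f$ be a real polynomial of degree at most $d$. For all $\varepsilon>0$ and $s\ge1$,*

$$N_s\Big(f,\frac\varepsilon{2d^2}\Big)\ge s\,(\Phi_\varepsilon(f)-1).$$

**Proof.** Let $\eta=\varepsilon/(2d^2)$ and $N=N_s(f,\eta)$. Take $\mathcal K$ and $\Theta$ from Lemmas 4.1 and 4.2, and let $Q$ be the orthogonal projector onto $\mathcal K^\perp$. On $\mathcal H$ define the seminorm

$$|y|_Q=\Big(\frac1s\sum_j\|Q(ye_j)\|^2\Big)^{1/2}\le\|y\| .$$

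Since $\mathcal K$ is invariant under the contraction $Z^*$, (12) gives $|Z^{*k}c|_Q\le\eta$ for all $k$. As $\Gamma y=\sum_{k<d}y_kZ^{*k}c$, we obtain $|\Gamma y|_Q\le\sqrt d\,\eta\|y\|$.

Put $y=Rk_a$. Then $k_a=y+\varepsilon^{-2}\Gamma^2y$ and $\|y\|^2+\varepsilon^{-2}\|\Gamma y\|^2=\psi(a)^2$. Consequently

$$|k_a|_Q^2\le\big(\|y\|+\sqrt d\,\eta\,\varepsilon^{-2}\|\Gamma y\|\big)^2\le\Big(1+\frac{d\eta^2}{\varepsilon^2}\Big)\psi(a)^2 .$$

On the other hand, $Q(k_ae_j)=\Theta k_a\Theta(a)^*e_j$. The arithmetic–geometric mean inequality gives

$$|k_a|_Q^2=\frac1s\|\Theta(a)\|_F^2\ge|\det\Theta(a)|^{2/s}\ge|a|^{2N/s}.$$

Lemma 4.3 now yields $\Phi\le N/s+1$. ■

**Theorem 4.2.** *(i) If $f$ is a real polynomial of degree at most $d$ and $s\ge d$, then*

$$\Phi_{2d^2\varepsilon}(f)-1\le\frac{N_s(f,\varepsilon)}s\le\Phi_{\varepsilon/(Cd^8)}(f)+3 .$$

*(ii) Let $f$ be continuous and within $\varepsilon$, uniformly on $[-1,1]$, of a polynomial of degree at most $d$, where $d\ge1$. Then for every $s\ge1$,*

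$$N_s(f,\varepsilon)\ge\frac s2\big(N_1(f,Cd^6\varepsilon)-4\big).$$

**Proof.** (i) The lower bound is Theorem 4.1. For the upper bound, divide the columns into groups of between $d$ and $2d$ members, apply Theorem 3.1 to each group, and use $\Phi\le d$.

(ii) Let $p$ be the polynomial and $\Phi=\Phi_{4d^2\varepsilon}(p)$. Theorem 4.1 gives $N_s(f,\varepsilon)\ge N_s(p,2\varepsilon)\ge s(\Phi-1)$. Theorem 3.1 with one vector gives $N_1(f,Cd^6\varepsilon)\le2\Phi+2$. ■

## 5. The inexact CCS method

When a product with $S$ involves a solve with $W+T$, it is usually computed by an inner iteration.

**The inexact CCS method:** In (4) and (5), replace each $Sy_k$ by $Sy_k+\delta_k$, where $\|\delta_k\|\le\eta\|y_k\|$.

**Theorem 5.1.** *If $\eta\le1/(4N^2)$, the outputs of the exact and inexact CCS methods differ in Frobenius norm by at most $8N^3\eta\|f\|_\infty\|B\|_F$.*

**Proof.** With $\Delta=(\delta_1,\dots,\delta_N)$, the computed matrix satisfies $Y(I+L^2)-2SYL=BE+2\Delta L$. For $z=\cos\vartheta$,

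$$I-2zL+L^2=(I-e^{i\vartheta}L)(I-e^{-i\vartheta}L),$$

whose inverse has norm at most $N^2$. Hence $\|Y\|_F\le N^2(\|B\|_F+2\eta\|Y\|_F)$, and so $\|\Delta\|_F\le2N^2\eta\|B\|_F$.

By (6), in an eigenbasis of $S$ the change in the output is obtained by multiplying each row of $\Delta$ by

$$2\Big(I+2\sum_{k=1}^{N-1}\mathcal T_k(z)L^k\Big)G .$$

This matrix has norm at most $4N\|f\|_\infty$. ■

## 6. The cost for particular functions

From now on $f$ is fixed, $\ell=\log(1/\varepsilon)\to\infty$, and constants may depend on $f$. The symbols $g,\psi,\Phi$ refer to the truncation $f_d=c_0+2\sum_{k=1}^dc_k\mathcal T_k$, where $d=O(\ell)$ is chosen so that

$$\sum_{k>d}|c_k|\le\frac\varepsilon{10d^2}. \tag{13}$$

### 6.1. Functions whose cost is halved

The following lemma converts an upper bound for $g$ near the singularities of $\tilde f$ into a lower bound for $g$ on the whole disc.

**Lemma 6.1.** *Suppose that $c_{k+1}=\int t^kd\mu(t)$ for $k\ge0$, where $\mu$ is a complex measure of total variation $|\mu|$ on a compact convex set $K\subset\{|t|\le r\}$. Let $\delta>0$ and $r+\delta<1$. If (13) holds and $\|g\|\le m$ within distance $2\delta$ of $K$, then*

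$$\Phi\le1+\frac{\log A}{\log(1/(r+\delta))},\qquad A=1+\frac{|\mu|\,m}{\delta\varepsilon}.$$

**Proof.** Write $Jg=(-g_2,g_1)$ and $\varphi_d=\sum_{k=1}^dc_k\zeta^{-k}$. By (8), the function

$$p(\zeta)=g(1/\zeta)-\varepsilon^{-1}\varphi_d(\zeta)Jg(\zeta)$$

has no negative powers. Since $g\cdot Jg=0$, it satisfies $g\cdot p=1$. Taking the polynomial part, and using $\deg g\le d$, we find

$$p(a)=g(0)-\frac1\varepsilon\int\frac{Jg(a)-Jg(t)}{a-t}\,d\mu(t).$$

Outside $K$ define the holomorphic function

$$q(a)=g(0)+\frac1\varepsilon\int\frac{Jg(t)}{a-t}\,d\mu(t).$$

It differs from $p$ by a scalar multiple of $Jg$, so $g\cdot q=1$ as well.

Within distance $\delta$ of $K$, Cauchy's estimate gives $\|g'\|\le m/\delta$, and hence $\|p\|\le A$. At distance at least $\delta$ from $K$ we have $\|q\|\le A$. Thus $\psi\ge1/A$ on the disc. With $\nu=\log A/\log(1/(r+\delta))$, this gives $\psi(a)\ge|a|^\nu$ for $|a|\le r+\delta$.

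On the unit circle,

$$q(\zeta)=g(1/\zeta)+\varepsilon^{-1}Jg(\zeta)\sum_{k>d}c_k\zeta^{-k},$$

so $\|q\|\le1+1/(10d^2)$ there. The maximum principle for $\log\|q(a)\|+\nu\log|a|$ shows that $|a|^\nu\|q(a)\|\le1+1/(10d^2)$ for $r+\delta\le|a|\le1$. Since $\psi\ge1/\|q\|$, Lemma 4.3 applies. ■

**Example 6.1.** (Markov functions) *Let $0<r<1$ and $\pm c_{k+1}=\int_0^rt^kd\mu(t)$, with a fixed sign. Here $\mu$ is a finite positive measure with $d\mu\ge\gamma\,t^\beta(r-t)^\beta dt$ for some $\gamma>0$ and $\beta\ge0$.*

*This class contains $\log(1+r^2-2rz)$, for which $d\mu=dt$. It also contains $(1+r^2-2rz)^\alpha$ for $0<|\alpha|<1$. For these powers, collapsing the Cauchy integral onto $[0,r]$ gives*

$$d\mu=\pi^{-1}|\sin\pi\alpha|\,(1-rt)^\alpha(r/t-1)^\alpha\,dt .$$

*A positive definite matrix with given spectral bounds of ratio $\kappa>1$ is a multiple of $(1+r^2)I-2rS$, where $\|S\|\le1$ and $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its logarithm and these powers are therefore covered.*

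**Example 6.2.** (The exponential) *Let $f(z)=e^{2\tau z}$ with real $\tau\ne0$.*

**Theorem 6.1.** *Let $\mathcal N=\ell/\log(1/r)$ in Example 6.1 and $\mathcal N=\ell/\log\ell$ in Example 6.2. As $\varepsilon\to0$, we have $N_1(f,\varepsilon)\sim\mathcal N$ and, uniformly in $s\ge1$,*

$$(1-o(1))\frac s2\,\mathcal N\le N_s(f,\varepsilon)\le(1+o(1))\frac{s+1}2\,\mathcal N .$$

**Proof.** In the two cases $|c_k|=r^{k+o(k)}$ and $|c_k|=k^{-k}e^{O(k)}$, respectively. Truncating the Chebyshev series gives $N_1\le(1+o(1))\mathcal N$. Lemma 4.1 gives $|c_{N_1+1}|\le\varepsilon$, so $N_1\sim\mathcal N$. Multiplying $\varepsilon$ by a power of $\ell$ does not change $\mathcal N$ asymptotically. The lower bound for $N_s$ thus follows from Theorem 4.2(ii).

For the upper bound it suffices to prove

$$\Phi\le(\tfrac12+o(1))\mathcal N. \tag{14}$$

Indeed, divide the columns into at most $1+s/\lfloor\ell\rfloor$ groups of size at most $\ell$. Apply Theorem 3.1 to each group, with $\varepsilon\ell^{-9}$ in place of $\varepsilon$, also in (13). For large $\ell$ the error is at most $\varepsilon\|B\|_F$, and the number of products is at most $(s+1+s/\lfloor\ell\rfloor)(\Phi+2)$.

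We prove (14) in the two cases.

- *Markov functions.* Take $d=\lceil2\ell/\log(1/r)\rceil$, so that (13) holds for large $\ell$. The Hankel matrices of $f$ and $f_d$ differ in norm by at most $\varepsilon$. Hence, with $\Gamma$ the Hankel matrix of $f$,
$$\int g_i^2\,d\mu=|\langle\Gamma g_i,g_i\rangle|\le2\varepsilon .$$
By Markov's inequality for derivatives, $|g_i|$ is at least half its maximum over $[0,r]$ on a subinterval of length at least $1/(Cd^2)$. The lower bound on $\mu$ then gives $\|g\|\le Cd^C\sqrt\varepsilon$ on $[0,r]$. The Bernstein–Walsh inequality extends this bound, with another constant, to distance $2d^{-2}$ from $[0,r]$. Lemma 6.1 with $\delta=d^{-2}$ has $\log A\le\ell/2+O(\log\ell)$, which proves (14).

- *The exponential.* Take $d=\lceil\ell\rceil$. We use the diagonal Padé approximants $P_j/Q_j$ of $e^x$, normalized by $Q_j(0)=1$. With $\sigma_j=j!^2/((2j)!(2j+1)!)$, they satisfy [2]
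$$|Q_j(x)|\le e^{|x|/2},\qquad|e^xQ_j-P_j|\le\sigma_j|x|^{2j+1}e^{|x|},\qquad P_{j+1}Q_j-P_jQ_{j+1}=\pm\sigma_jx^{2j+1}.$$
Put $\theta_j=\zeta^jQ_j(\tau/\zeta)$, $\pi_j=\zeta^jP_j(\tau/\zeta)$ and $\eta_j=\sigma_j|\tau|^{2j+1}=j^{-2j}e^{O(j)}$. Choose the least $j$ with $\eta_j\le\varepsilon$. Then $j\sim\mathcal N/2$ and $\eta_j\ge\varepsilon/(Cj^2)$.

  Here $\tilde f=e^{\tau\zeta}e^{\tau/\zeta}$, and (8) and (13) give $|[\tilde fg_i]_-|\le3\varepsilon$ on the unit circle. For $k=j,j+1$ consider the entire function
$$w_k=e^{\tau\zeta}g_i\pi_k-\theta_k[\tilde fg_i]_+=e^{\tau\zeta}g_i\,(\pi_k-e^{\tau/\zeta}\theta_k)+\theta_k[\tilde fg_i]_- .$$
It is $O(\varepsilon)$ on the circle, and hence in the disc. Moreover,
$$w_j\theta_{j+1}-w_{j+1}\theta_j=\pm\eta_je^{\tau\zeta}g_i .$$
On $|\zeta|=3/j$ we have $|\theta_j|+|\theta_{j+1}|\le j^{-j}e^{O(j)}$. It follows that $\|g\|\le\sqrt\varepsilon\,e^{O(j)}$ for $|\zeta|\le3/j$.

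  Apply Lemma 6.1 with $r=\delta=1/j$, $K=\{|t|\le r\}$ and $d\mu=\tilde f(t)\,dt/(2\pi i)$ on $|t|=r$. Then $|\mu|\le e^{O(j)}$ and $\log A\le\ell/2+O(j)$. Since $j=o(\ell)$ and $\log j\sim\log\ell$, this proves (14). ■

The factor $s+1$ in the upper bound cannot in general be lowered.

**Theorem 6.2.** *Let $f(z)=(1+r^2-2rz)^{-1/2}$ with $0<r<1$. For every fixed odd $s$,*

$$\lim_{\varepsilon\to0}\frac{N_s(f,\varepsilon)}{N_1(f,\varepsilon)}=\frac{s+1}2 .$$

**Proof.** Only the lower bound remains. Constants may now depend on $s$. Take $\mathcal K$ and $\Theta$ from Lemmas 4.1 and 4.2, and put $N=\dim\mathcal K\le N_s(f,\varepsilon)=O(\ell)$.

The coefficient of $\zeta^{-k-1}$ in $\tilde f\Theta_{jl}$ is $\langle(Z^{*k}c)e_j,\Theta e_l\rangle$. Since $\Theta e_l$ is a unit vector in $\mathcal K^\perp$, this coefficient is at most $\min\{\sqrt s\,\varepsilon,Cr^k\}$ in modulus. Hence $[\tilde f\Theta]_-=O(\varepsilon\ell)$ on the unit circle.

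Over the closed unit disc, the Riemann surface $w^2=\zeta(\zeta-r)(1-r\zeta)$ is an annulus, on which the differential $d\zeta/w$ is holomorphic. On its two boundary circles $\partial_\pm$ we have $w=\pm\zeta/\tilde f$. The matrices

$$F_\pm=\zeta\Theta\mp w\,[\tilde f\Theta]_+$$

are holomorphic on this surface, and $F_\pm=O(\varepsilon\ell)$ on $\partial_\pm$. Since $F_++F_-=2\zeta\Theta$, both are $O(1)$ on both circles.

Expand $\det(F_++F_-)=2^s\zeta^{N+s}$ by columns. Because $s$ is odd, each of the $2^s$ terms has at least $(s+1)/2$ columns from the same matrix $F_\pm$. That term is therefore $O((\varepsilon\ell)^{(s+1)/2})$ on one of the two circles. By Cauchy's theorem, its integrals against $d\zeta/w$ over the two circles have equal modulus. Summing the terms gives

$$c_{N+s}=\frac1{2\pi i}\int_{\partial_+}\zeta^{N+s}\frac{d\zeta}w=O\big((\varepsilon\ell)^{(s+1)/2}\big).$$

The binomial expansion of $\tilde f=(1-r\zeta)^{-1/2}(1-r/\zeta)^{-1/2}$ shows that $c_k\ge r^k/(2k+1)$. Thus $N\ge(1-o(1))\frac{s+1}2\,\ell/\log(1/r)$. ■

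### 6.2. Complex symmetric linear systems

**Example 6.3.** *Let $f(z)=1/(1+z^2)$, the function in (2). Then, uniformly in $s$,*

$$N_s(f,\varepsilon)=(1+o(1))\frac{s\,\ell}{\log(1+\sqrt2)} .$$

To verify this, note that the poles of $\tilde f$ in the disc are $\pm ir$, with $r=\sqrt2-1$. Thus $c_{k+1}=\gamma(ir)^k+\bar\gamma(-ir)^k$ with $\gamma\ne0$, and separate Chebyshev recurrences give the upper bound. By (8) and (13), the Hankel matrix of $f$ satisfies $\|\Gamma g_j\|\le2\varepsilon$ for $j=1,2$. The first two entries of $\Gamma g_j$ then force $|g_j(ir)|\le C\varepsilon$. Hence $\Phi\ge(\ell-C)/\log(1/r)$, and Theorem 4.1, applied to a sufficiently accurate truncation, gives the lower bound.

So coupling unrelated copies of (1) brings no asymptotic gain when the matrices are accessed only through $S$. The modulus $|I+iS|^{-1}=(I+S^2)^{-1/2}$ behaves differently, although its singularities are at the same points. Apply Theorem 6.1 to $I+S^2$, for which $\kappa=2$ and each product costs two solves. This applies the modulus to $s$ real vectors with at most

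$$(1+o(1))\,\frac{s+1}2\cdot\frac\ell{\log(1+\sqrt2)}$$

real solves.

## 7. Conclusions

For one vector, the cost of a matrix function is governed by the degree of polynomial approximation. For many vectors, the cost per vector is governed by the number $\Phi$ in (7), up to an additive constant and a change of tolerance polynomial in the degree. In this sense the CCS method is optimal among all adaptive randomized algorithms, and it amplifies errors in the products only polynomially. The saving over separate treatment is, in the same sense, at most a factor two. That factor is attained, as $\varepsilon\to0$ and $s\to\infty$, for the functions in Examples 6.1 and 6.2.

These results are worst-case counts in large dimension, and we have not tested the method numerically. The exact limiting ratio for even $s$, a short-recurrence form of the sweep, and the value of $\Phi$ for exponentials with growing $\tau$ remain open.
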